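# When Can One Density Estimate Serve Both Sides of a Bottleneck?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoencoder involves two densities, one on the data space $\mathbb R^d$ and one on the latent space $\mathbb R^k$. We ask whether a single estimate of an $m$-smooth input density, built without knowing the encoder, can be optimal for both. Over non-degenerate encoders of Hölder smoothness $r$, the minimax rate of the largest latent total variation error is
$$n^{-\frac m{2m+k}}+n^{-\frac{mr}{2mr+d}}+n^{-\frac{m+r-1}{2m+d}},$$
up to a logarithm at one value of $r$. One estimator attains this rate together with the optimal rate in the data space. For each fixed encoder, an undersmoothed kernel estimate achieves the first term alone. Yet for $r>2$, every estimator that is optimal in the data space pays all three terms, up to a logarithmic factor, on some fixed encoder. Hence for $d>2k$ concurrent optimality has the sharp threshold $r^*=1+(d-k)\max\{1/k,\ m/(2m+k)\}$.

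## 1. Introduction

A Wasserstein autoencoder (WAE) [13] sends data through an encoder into a space of lower dimension, where the encoded law should match a prescribed one. Chakrabarty, Basu and Das [4] analyse this model as a pair of concurrent density estimation tasks. Following [5], they call an encoder *information preserving* when an estimate of the input law stays accurate after being pushed forward.

Their total variation guarantee concerns a fixed Lipschitz encoder and a kernel estimate of bandwidth $h$. It has bias $h^m$ and effective sample size $nh^d$, so it delivers the rate $n^{-m/(2m+d)}$, up to logarithms. This is the rate of the data space. In a latent space of dimension $k$, one would hope for $n^{-m/(2m+k)}$.

The two rates call for different amounts of smoothing. Moreover, the encoder is learned, so the estimate cannot be tuned to it in advance. This raises our question: *can one estimate be optimal on both sides of the bottleneck?* The answer depends on the smoothness of the encoder.

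### 1.1. On Related Literature

The closest precedent for the question is the plug-in property of Bickel and Ritov [2]. They ask whether a rate-optimal estimator can also estimate many functionals efficiently at rate $n^{-1/2}$. They show that it can for distribution functions and cannot for all bounded test functions. In our problem both targets are nonparametric, and the test functions are compositions $f\circ g$ with $g$ smooth and $f$ merely bounded.

Minimax rates under Hölder and Besov test functions are known [12, 15]. For Hölder critics of order $s$ the rate is $n^{-(m+s)/(2m+d)}+n^{-1/2}$, up to logarithms. Our critics are in general discontinuous, and treating them as arbitrary bounded functions gives only the data-space rate. Linear projections are known to reduce the effective dimension for Wasserstein distances [10], and Lee and Luo [9] give Wasserstein bounds for ambient and latent smoothing.

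Compositions also appear as a structural assumption on the unknown function [8, 11]. Our second exponent occurs in [11] when $m\le1$. Here the density has no such structure, and the composition belongs to the loss.

Our upper bound combines chaining with the minimum distance principle of Yatracos [17]. Our main lower bound uses oscillations whose local frequency is random. Computing moments of a mixture likelihood through independent replicas is classical [7]. Paths in graphs were used to model such oscillations in [3], and random paths in trees give detection bounds in [1]. We place frequency digits on every node of a spatial tree and control high moments of a posterior mean.

### 1.2. Our Contributions

(i) We determine the minimax latent error, uniformly over smooth encoders [Theorem 3.1]. It has three regimes and is polynomially smaller than the data-space rate for every $r>1$. It applies to encoders trained on the same sample [Corollary 3.2].

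(ii) We show that the $k$-dimensional rate is attainable for each fixed encoder, without knowing it [Proposition 4.1]. We then quantify what optimality in the data space costs in the latent space [Theorem 4.2].

(iii) We locate the smoothness at which the two tasks become compatible [Corollary 4.3].

All proofs are in the Appendix.

## 2. Preliminaries

Fix $1\le k<d$, $m>0$ and $r>1$. Put $\Omega=[0,1]^d$, $Q_0=[\frac14,\frac34]^d$ and $U=(-1,2)^d$. Let $\Pi$ be the projection onto the first $k$ coordinates.

For a finite signed measure $\nu$, we write $\|\nu\|_1$ for its total variation norm, $g_\#\nu$ for its push-forward, and $\langle\nu,f\rangle=\int f\,d\nu$. Densities are identified with measures, and $d_{\rm TV}(\nu,\nu')=\frac12\|\nu-\nu'\|_1$. If $s_0$ is the largest integer strictly below $s$, the norm $\|f\|_{C^s}$ is $\max_{j\le s_0}\|D^jf\|_\infty$ plus the $(s-s_0)$-Hölder seminorm of $D^{s_0}f$. Constants in $\lesssim$ depend only on the fixed parameters, and $n$ is assumed large.

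### 2.1. Data Distributions and Encoders

Fix an even smooth kernel $K$ supported in the unit ball, with $\int K=1$ and vanishing moments of orders $1,\dots,\lceil m\rceil$. Write $K_h=h^{-d}K(\cdot/h)$.

**Assumption 1** (Input laws). $\mathcal P$ is a family of probability densities vanishing off $\Omega$, such that:

(i) $\|K_h*p-p\|_1\le Lh^m$ for all $p\in\mathcal P$ and $h\le1$.

(ii) For some $p_0$ equal to $1$ on $Q_0$ and some $c_0\in(0,\frac12]$, we have $p_0+u\in\mathcal P$ whenever $u$ is supported in $Q_0$, $\int u=0$ and $\|u\|_{C^m}\le c_0$.

The densities supported in $\Omega$ that lie in a large enough Hölder or Sobolev ball of order $m$ on $\mathbb R^d$ satisfy both conditions.

**Definition 2.1** (Smooth encoders). $\mathcal G_r$ is the set of maps $g:U\to\mathbb R^k$ with $\|g\|_{C^r}\le A$ whose differential has all $k$ singular values at least $1/A$ everywhere. The constant $A$ is large enough that $\|g-\Pi\|_{C^r}\le\frac12$ implies $g\in\mathcal G_r$.

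Some non-degeneracy is needed. Total variation is unchanged when $g$ is multiplied by a small constant, so a bound on $\|g\|_{C^r}$ alone restricts nothing.

### 2.2. Problem Setup

We observe $X_1,\dots,X_n$ i.i.d. from $p\in\mathcal P$, with empirical measure $\hat\mu_n$. An estimator $\tilde\mu_n$ is a finite signed measure on $U$ computed from the sample. It may depend on $\mathcal P$ and $\mathcal G_r$, but not on a particular encoder. Its three risks are
$$\mathcal R_{\rm in}=\sup_p\mathbb E\|\tilde\mu_n-p\|_1,$$
$$\mathcal R_{\rm fix}=\sup_p\sup_{g\in\mathcal G_r}\mathbb E\|g_\#(\tilde\mu_n-p)\|_1,\qquad \mathcal R_{\rm unif}=\sup_p\mathbb E\sup_{g\in\mathcal G_r}\|g_\#(\tilde\mu_n-p)\|_1 .$$
They satisfy $\mathcal R_{\rm fix}\le\mathcal R_{\rm unif}\le\mathcal R_{\rm in}$. The classical minimax rate for $\mathcal R_{\rm in}$ is $\eta_n=n^{-m/(2m+d)}$. We also set
$$\psi_1=n^{-\frac m{2m+k}},\qquad\psi_2=n^{-\frac{mr}{2mr+d}},\qquad\psi_3=n^{-\frac{m+r-1}{2m+d}},\qquad r_0=\frac{d(m-1)}{2m}.$$
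One has $\psi_3>\psi_2$ exactly when $r<r_0$. Let $\Psi_n=\psi_1+\psi_2+\psi_3$ and $\bar\Psi_n=\Psi_n+\mathbf 1_{\{r=r_0\}}\psi_2\log n$.

## 3. Latent Space Consistency over All Encoders

**Theorem 3.1** (Minimax information preservation). *Every estimator has $\mathcal R_{\rm unif}\gtrsim\Psi_n$. There is an estimator $\tilde p_n$ with values in $\mathcal P$ for which*
$$\mathcal R_{\rm in}\lesssim\eta_n\qquad\text{and}\qquad\mathcal R_{\rm unif}\lesssim\bar\Psi_n .$$

Each term has its own source. The first is the cost of estimating a $k$-dimensional marginal. The second arises because an encoder can shift its level sets by $h$, independently on cells of side $h^{1/r}$, and so align them with fluctuations of the sample. The third arises because its Jacobian can reweight the fibres by a function of smoothness $r-1$.

**Remark 1** (All three regimes occur). For $d=12$ and $k=m=2$, the rate is:

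| Encoder smoothness | Minimax latent rate |
|---|---|
| $1<r<3$ | $n^{-(r+1)/16}$ |
| $3<r<6$ | $n^{-r/(2r+6)}$ |
| $r\ge6$ | $n^{-1/3}$ |

**Remark 2** (Lipschitz encoders). The lower bound proof also works for $r=1$, where it gives $\eta_n$. Uniformly over Lipschitz encoders, even those close to $\Pi$, the bottleneck brings no gain.

Because the supremum sits inside the expectation, the theorem transfers the latent constraint of a WAE from the sample to the population.

**Corollary 3.2** (Trained encoders). *For any latent law $\rho$ and any data-dependent encoder $\hat E\in\mathcal G_r$,*
$$\mathbb E\big|d_{\rm TV}(\hat E_\#\tilde p_n,\rho)-d_{\rm TV}(\hat E_\#p,\rho)\big|\lesssim\bar\Psi_n .$$

No smoothness or VC condition on the latent laws is required.

## 4. The Price of Concurrency

The terms $\psi_2$ and $\psi_3$ appear to come from choosing the encoder after seeing the data. They do disappear when the encoder is fixed and only the latent space matters.

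**Proposition 4.1** (The latent task alone). *Every estimator has $\mathcal R_{\rm fix}\gtrsim\psi_1$. The kernel estimate $K_h*\hat\mu_n$ with $h=n^{-1/(2m+k)}$ has $\mathcal R_{\rm fix}\lesssim\psi_1$.*

Once the estimate must also be accurate in the data space, the two terms return.

**Theorem 4.2** (The two tasks together). *Fix $C_0<\infty$. Every estimator with $\mathcal R_{\rm in}\le C_0\eta_n$ satisfies*
$$\mathcal R_{\rm fix}\gtrsim\psi_1+\mathbf 1_{\{r>2\}}\,\psi_2+\psi_3(\log n)^{-(m+r-1)/d}.$$

For $r>2$ this matches Theorem 3.1 up to logarithms, and for $r>\max\{2,r_0\}$ it matches up to constants. For an estimator that is optimal in the data space, one unknown encoder is then as hard as all encoders at once.

Call an estimator *concurrently optimal* if $\mathcal R_{\rm in}\lesssim\eta_n$ and $\mathcal R_{\rm fix}\lesssim\psi_1$. Define
$$r^*=1+(d-k)\max\Big\{\frac1k,\ \frac m{2m+k}\Big\}.$$

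**Corollary 4.3** (The threshold).

*(i) If $r>r^*$, a concurrently optimal estimator exists, and it even has $\mathcal R_{\rm unif}\lesssim\psi_1$. The same holds at $r=r^*$ if $m(k-2)\ne k$.*

*(ii) Suppose $d>2k$ or $m(k-2)\ge k$. If $r<r^*$, there is $\delta>0$ such that $\mathcal R_{\rm in}\lesssim\eta_n$ forces $\mathcal R_{\rm fix}\gtrsim n^\delta\psi_1$.*

## 5. Discussion and Future Work

A narrow bottleneck does not by itself remove the data dimension from latent total variation guarantees. For a bound that is uniform over encoders, this takes smoothness of order $d$ when $k$ and $m$ are fixed. When $d>2k$, the same smoothness is needed for a single unknown encoder, if the estimate is also to be optimal in the data space.

Some cases remain open. When $d\le2k$ and $m(k-2)<k$, we only place the concurrency threshold between $1+m(d-k)/(2m+k)$ and $d/k$. We have not determined the logarithmic factors at $r=r_0$ or in the last term of Theorem 4.2. Finally, our estimator uses $m$ and $r$, and we make no claim that it can be computed efficiently.

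## Appendix: Technical Proofs

Besides the Hoeffding and Bernstein maximal inequalities, we use three standard facts.

- A bounded subset of $C^r(U)$ contains a $\delta$-net, in the uniform norm, of log-cardinality $\lesssim\delta^{-d/r}$ [16, Theorem 2.7.1].
- On $U$, $\|D\gamma\|_\infty\lesssim\|\gamma\|_\infty^{1-1/r}\|\gamma\|_{C^r}^{1/r}$.
- Assouad's lemma [14, Theorem 2.12]: if sample laws are indexed by sign vectors, and laws differing in one sign have bounded $\chi^2$ divergence, then in the worst case every estimator gets a fixed fraction of the signs wrong in expectation.

### A.1. Entropy of the smoothed critics

Let $V=[-\frac14,\frac54]^d$, and let $\mathbb B_\varrho$ be the closed ball of radius $\varrho$ about $0$. Fix a smooth function $W$ supported in $\mathbb B_2$, and put $w_x=h^{-d}W((\cdot-x)/h)$.

**Lemma A.1.** *There is $h_0>0$ such that the following hold for $h\le h_0$, $x\in V$ and $g,g'\in\mathcal G_r$.*

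*(a) $\|g_\#w_x\|_\infty\lesssim h^{-k}$.*

*(b) If $h^{r-1}\le\epsilon\le1$ and $\|g-g'\|_\infty\le\epsilon h$, then $\|g_\#w_x-g'_\#w_x\|_1\lesssim\epsilon$.*

*(c) There is $w^*$, supported within distance $Ch$ of $g(x)$, with $\|g_\#w_x-w^*\|_1\lesssim h^{r-1}$ and $\|D^iw^*\|_\infty\lesssim h^{-k-i}$ for $i\le k+1$.*

*Proof.* Let the rows of $P$ be an orthonormal basis of $\ker Dg(x)$. The square matrix $(Dg(x),P)$ and its inverse are bounded. Let $\gamma$ be $g$, or the map $g'$ in (b), or the Taylor polynomial of $g$ at $x$ of degree $\lceil r\rceil-1$. Put
$$G_\gamma(y)=\Big(\frac{\gamma(x+hy)-g(x)}h,\ Py\Big).$$
In case (b), interpolation gives $\|Dg-Dg'\|_\infty\lesssim(\epsilon h)^{1-1/r}\le\min\{\epsilon,h^{1-1/r}\}$.

In all cases, therefore, $|G_\gamma(0)|\le1$ and $DG_\gamma=(Dg(x),P)+o(1)$ as $h\to0$, uniformly on any fixed ball. Choose $\varrho=\varrho(A)$ large and then $h_0$ small. The maps $G_\gamma$ are then uniformly bi-Lipschitz diffeomorphisms on $\mathbb B_\varrho$, and $G_\gamma(\mathbb B_2)\subset G_g(\mathbb B_\varrho)$.

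Up to translation and dilation by $h$, the measure $\gamma_\#w_x$ is a marginal of $(W/|\det DG_\gamma|)\circ G_\gamma^{-1}$. This proves (a). For the Taylor polynomial, $G_\gamma$ has bounded derivatives of each order, so $w^*=\gamma_\#w_x$ has the support and derivative bounds in (c).

It remains to compare the push-forwards. In case (c) set $\epsilon=h^{r-1}$. In both cases $G_\gamma-G_g$ and its differential are $O(\epsilon)$. Thus $\Phi=G_g^{-1}\circ G_\gamma$ satisfies, on $\mathbb B_2$,
$$|\Phi(y)-y|\lesssim\epsilon,\qquad|D\Phi-I|\lesssim\epsilon+(\epsilon h)^{\min\{r-1,1\}}\lesssim\epsilon .$$
A change of variables gives $\int_{\Phi(\mathbb B_2)}|\Phi_\#W-W|\lesssim\epsilon$. Since $\|\Phi_\#W\|_1=\|W\|_1$, the same bound holds for the integral over the complement. Finally $G_\gamma=G_g\circ\Phi$, and push-forwards contract $\|\cdot\|_1$. ∎

**Lemma A.2.** *Let $h\le h_0$ and $h^{r-1}\le\epsilon\le1$. The functions $x\mapsto\langle w_x,f\circ g\rangle$ on $V$, with $|f|\le1$ measurable and $g\in\mathcal G_r$, have a uniform $C\epsilon$-net of log-cardinality*
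$$\lesssim h^{-k}\epsilon^{-1}+(\epsilon h)^{-d/r}.$$

*Proof.* By Lemma A.1(b), we may replace $g$ by a member of an $\epsilon h$-net of $\mathcal G_r$. This accounts for the second term.

Cover a large fixed ball of $\mathbb R^k$ by grid cubes $S$ of side $\delta=h\epsilon^{1/(k+1)}$ and centres $z_S$. For each $f$, record to precision $\epsilon$ the numbers
$$\delta^{-k}\int_Sf(z)\Big(\frac{z-z_S}\delta\Big)^\alpha dz,\qquad|\alpha|\le k .$$
The logarithm of the number of possible records is $\lesssim\delta^{-k}\log(3/\epsilon)\lesssim h^{-k}\epsilon^{-1}$.

Suppose $f$ and $f'$ have the same record. Expand $w^*$ to degree $k$ on each of the $O((h/\delta)^k)$ cubes meeting its support. This gives $|\langle w^*,f-f'\rangle|\lesssim\epsilon+(\delta/h)^{k+1}\lesssim\epsilon$. By Lemma A.1(c), also $|\langle w_x,(f-f')\circ g\rangle|\lesssim\epsilon$ for all $x$ and $g$. So one function $f$ per record suffices. ∎

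### A.2. Proof of the upper bound in Theorem 3.1

**Decomposition.** Fix $j_0$ with $2^{-j_0}\le\min\{h_0,1/8\}$. Put $K^{(j)}=K_{2^{-j}}$ for $j\ge j_0$ and $K^{(j_0-1)}=0$. Define
$$\Delta_j=K^{(j)}-K^{(j-1)},\qquad\Sigma_j=K^{(j)}+K^{(j-1)}.$$
Then $\sum_{j\le J}\Delta_j*\Sigma_j=K^{(J)}*K^{(J)}$. For $u\in\mathcal P-\mathcal P$ it follows that $u=\sum_j\Sigma_j*\Delta_j*u$ in $L^1$, and
$$\langle u,f\circ g\rangle=\sum_j\langle\Delta_j*u,\ \Sigma_j*(f\circ g)\rangle .$$
Each $\Delta_j*u$ is supported in $V$.

Apply Lemma A.2 to $\Sigma_j*(f\circ g)$, with $h=2^{-j}$ and $\epsilon=2^{-i}$ for $0\le i\le j(r-1)$. Differences of successive approximations form finite sets $\Xi_{j,i}$ of functions bounded by $C2^{-i}$, with
$$\log|\Xi_{j,i}|\lesssim2^{jk+i}+2^{(i+j)d/r}.$$
On $V$, each $\Sigma_j*(f\circ g)$ is a sum of one member of each $\Xi_{j,i}$ and a remainder bounded by $C2^{-j(r-1)}$.

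Define the seminorms
$$[\nu]_j=\|\Delta_j*\nu\|_1,\qquad[\nu]_{j,i}=\max_{\xi\in\Xi_{j,i}}|\langle\Delta_j*\nu,\xi\rangle| .$$
We have shown that
$$\|u\|_1\lesssim\sum_j[u]_j,\qquad\sup_g\|g_\#u\|_1\lesssim\sum_{j,i}[u]_{j,i}+\sum_j2^{-j(r-1)}[u]_j .\tag{1}$$

For a seminorm $S$, let $\beta(S)=\sup_{u\in\mathcal P-\mathcal P}S(u)$ and $v(S)=\sup_p\mathbb E\,S(\hat\mu_n-p)$. Assumption 1(i), the Cauchy–Schwarz inequality on $V$ and Hoeffding's inequality give
$$\beta([\cdot]_j)\lesssim2^{-jm},\qquad v([\cdot]_j)\lesssim n^{-1/2}2^{jd/2},$$
$$\beta([\cdot]_{j,i})\lesssim2^{-i-jm},\qquad v([\cdot]_{j,i})\lesssim2^{-i}n^{-1/2}\big(2^{(jk+i)/2}+2^{(i+j)d/(2r)}\big).$$

**The estimator.** Let $\mathcal S$ consist of the seminorms $\bar\Psi_n^{-1}[\cdot]_{j,i}$ and $(\eta_n^{-1}+\bar\Psi_n^{-1}2^{-j(r-1)})[\cdot]_j$. Let $\mathsf N$ be the sum of those $S\in\mathcal S$ with $v(S)\le\beta(S)$. Since $\sum_S\beta(S)<\infty$, the function $p'\mapsto\mathsf N(p'-\hat\mu_n)$ is almost surely finite and $L^1$-continuous on $\mathcal P$.

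Let $\tilde p_n$ be the first member of a fixed dense sequence in $\mathcal P$ that minimises this function to within $1$. Then $\mathsf N(\tilde p_n-p)\le2\mathsf N(\hat\mu_n-p)+1$, so
$$\mathbb E\sum_{S\in\mathcal S}S(\tilde p_n-p)\le1+2\sum_{S\in\mathcal S}\min\{\beta(S),v(S)\}.$$
By (1), it suffices to show that the right side is bounded.

**Summation.** Splitting each sum where its two entries meet gives
$$\sum_j\min\{2^{-jm},n^{-1/2}2^{jd/2}\}\lesssim\eta_n,$$
$$\sum_j2^{-j(r-1)}\min\{2^{-jm},n^{-1/2}2^{jd/2}\}\lesssim\psi_3+n^{-1/2}\log n\lesssim\psi_3+\psi_1,$$
$$\sum_{i,j}2^{-i}\min\{2^{-jm},n^{-1/2}2^{(jk+i)/2}\}\le\sum_i2^{-i/2}\sum_j\min\{2^{-jm},n^{-1/2}2^{jk/2}\}\lesssim\psi_1 .$$
In the remaining sum, first add over $j\ge i/(r-1)$:
$$\sum_{i,j}2^{-i}\min\{2^{-jm},n^{-1/2}2^{(i+j)d/(2r)}\}\lesssim\sum_{i\ge0}\min\Big\{\psi_22^{i\tau},\ 2^{-i\frac{m+r-1}{r-1}}\Big\},\qquad\tau=\frac{md}{2mr+d}-1 .$$
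The two entries on the right meet at $2^i=n^{(r-1)/(2m+d)}$, where both equal $\psi_3$. The sum is therefore $\lesssim\psi_2$ if $\tau<0$, $\lesssim\psi_3$ if $\tau>0$, and $\lesssim\psi_2\log n$ if $\tau=0$. The last case is $r=r_0$. ∎

Corollary 3.2 follows by the triangle inequality.

### A.3. Proof of Proposition 4.1

The bias satisfies $\|g_\#(K_h*p-p)\|_1\le Lh^m$. The functions $g_\#K_h(\cdot-X_i)$ are i.i.d., supported in a fixed ball and bounded in $L^1$. By Lemma A.1(a), their squared $L^2$ norms are $O(h^{-k})$. The expected $L^1$ deviation of their average is thus $O((nh^k)^{-1/2})$, which proves the upper bound.

For the lower bound take $g=\Pi$, $h\asymp n^{-1/(2m+k)}$ and the densities
$$p_0(x)+ch^m\,\zeta(x_{k+1},\dots,x_d)\sum_S\sigma_S\,\phi\Big(\frac{\Pi x-z_S}h\Big),\qquad\sigma_S=\pm1 .$$
Here $\zeta\ge0$ and $\phi$ are fixed nonzero smooth bumps with $\int\phi=0$. The sum has $\asymp h^{-k}$ terms, with disjoint supports inside $Q_0$. Changing one sign changes the latent law by $\asymp h^{m+k}$ in $L^1$, on the corresponding cell only. Its $\chi^2$ cost is $O(h^{2m+k})=O(1/n)$ per observation. Assouad's lemma gives a risk $\gtrsim h^m$. ∎

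### A.4. Proof of the lower bound in Theorem 3.1

Fix an integer $N\ge\max\{m,r\}$. Let $\chi(x)=\prod_i\sin^{2N}(\pi x_i)$ on $[0,1]^d$ and $\chi=0$ elsewhere. Then $\chi\in C^m\cap C^r$, and on the unit cube it is a trigonometric polynomial with integer frequencies in $[-N,N]^d$. Write $\chi_Q$ for its rescaled copy on a cube $Q$.

Let $c$ be a small constant. A *configuration* consists of:

- cubes $Q\subset Q_0$ of side $\ell$, with disjoint interiors and total volume $\gtrsim1$, and signs $\sigma_Q$;
- positive numbers $h\le\ell$, $\epsilon\le1$ and $a$, with $\epsilon h\le c\ell^r$ and $a\le ch^m$;
- a function $\Gamma$ with $\|\Gamma-x_1\|_{C^r}\le c$ that is affine on each $Q$, with $\frac\ell{2\pi h}\nabla\Gamma\in\mathbb Z^d\setminus[-N,N]^d$ there.

Given a configuration, define
$$v_Q=\chi_Q\cos(\Gamma/h),\qquad t_Q=\sin(\epsilon\chi_Q)\cos(\Gamma/h),\qquad u=a\sum_Q\sigma_Qv_Q,\qquad T=\sum_Q\sigma_Qt_Q,$$
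$$g^\pm=\Big(\Gamma\pm\epsilon h\sum_Q\sigma_Q\chi_Q,\ x_2,\dots,x_k\Big).$$
The frequency condition gives $\int v_Q=0$. Also $\|u\|_{C^m}\lesssim ah^{-m}\le c$ and $\|g^\pm-\Pi\|_{C^r}\lesssim c$. Hence $p_0+u\in\mathcal P$ and $g^\pm\in\mathcal G_r$.

The identity $\sin(g_1^+/h)-\sin(g_1^-/h)=2T$ shows that, for every signed measure $\nu$,
$$|\langle\nu,T\rangle|\le\tfrac12\big(\|g^+_\#\nu\|_1+\|g^-_\#\nu\|_1\big).\tag{2}$$
Since $h\le\ell$ and $\partial_1\Gamma\ge\frac12$, we also have
$$\langle v_Q,t_Q\rangle\ge\frac\epsilon2\int\chi_Q^2\cos^2(\Gamma/h)\gtrsim\epsilon\ell^d,\qquad\text{so}\qquad\langle u,T\rangle\gtrsim a\epsilon .\tag{3}$$

Call a configuration *flat* if $\Gamma=x_1$ and the cubes form a grid. The frequency condition then says that $\ell/(2\pi h)$ is an integer larger than $N$. Maximising (2) over the signs yields
$$\sup_g\|g_\#\nu\|_1\ge\sum_Q|\langle\nu,t_Q\rangle| .$$
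For $\nu=\tilde\mu_n-p_0-u$, the term indexed by $Q$ is $|\langle\tilde\mu_n-p_0,t_Q\rangle-a\sigma_Q\langle v_Q,t_Q\rangle|$. Changing one sign has $\chi^2$ cost $O(a^2\ell^d)$ per observation. By (3) and Assouad's lemma, $\mathcal R_{\rm unif}\gtrsim a\epsilon$ whenever $na^2\ell^d\lesssim1$.

Take $a\asymp h^m$ and make two choices:

- $\ell\asymp n^{-1/(2mr+d)}$, $h\asymp\ell^r$ and $\epsilon\asymp1$, which gives $\psi_2$;
- $h\asymp\ell\asymp n^{-1/(2m+d)}$ and $\epsilon\asymp\ell^{r-1}$, which gives $\psi_3$.

Proposition 4.1 supplies $\psi_1$. ∎

### A.5. Proof of Theorem 4.2

The term $\psi_1$ again comes from Proposition 4.1. For the other two, we draw a configuration $\theta$ at random from a finite family with common $\ell,h,\epsilon,a$, and then sample from $p_0+u_\theta$. Let $\bar T=\mathbb E[T_\theta\mid X_1,\dots,X_n]$.

**Lemma A.3.** *There is $c'>0$ such that every estimator with finite $\mathcal R_{\rm in}$ satisfies*
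$$\mathcal R_{\rm fix}\ge c'a\epsilon-2(\mathcal R_{\rm in}+a)\,\mathbb E\|\bar T\|_\infty .$$

*Proof.* The event $\mathcal E=\{\|\bar T\|_\infty\le2\mathbb E\|\bar T\|_\infty\}$ depends only on the sample and has probability at least $\frac12$. Integrate over $\mathcal E$ the identity
$$\langle u_\theta,T_\theta\rangle=\langle p_0+u_\theta-\tilde\mu_n,T_\theta\rangle+\langle\tilde\mu_n-p_0,T_\theta\rangle .$$
The left side contributes $\gtrsim a\epsilon$ by (3). The first term on the right contributes at most $\mathcal R_{\rm fix}$ by (2), because $g^\pm$ are fixed given $\theta$. In the second term, conditioning on the sample replaces $T_\theta$ by $\bar T$. Finally $\mathbb E\|\tilde\mu_n-p_0\|_1\le\mathcal R_{\rm in}+a$. ∎

**The term $\psi_3$.** Use flat configurations with independent uniform signs and
$$h\asymp\ell\asymp\kappa\,n^{-1/(2m+d)}(\log n)^{-1/d},\qquad\epsilon\asymp\ell^{r-1},\qquad a\asymp h^m,$$
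where $\kappa$ is a small constant. The likelihood factorises over the cubes, so
$$\bar T=\sum_Q\tanh(Y_Q)\,t_Q,\qquad Y_Q=\sum_{i\le n}\operatorname{artanh}(av_Q(X_i)).$$
Given the signs, $Y_Q$ is a sum of i.i.d. terms bounded by $2a$. Its variance is $O(na^2\ell^d)$, and so is its mean because $\int v_Q=0$. Since $na^2\ell^d\le1$ and $n\ell^d\ge\log n$, Bernstein's inequality gives
$$\mathbb E\|\bar T\|_\infty\le\epsilon\,\mathbb E\max_Q|Y_Q|\lesssim a\epsilon\sqrt{n\ell^d\log n}\lesssim a\epsilon\,\kappa^{d/2}/\eta_n,$$
with constants independent of $\kappa$. As $a\lesssim\eta_n$, Lemma A.3 with $\kappa$ small gives $\mathcal R_{\rm fix}\gtrsim a\epsilon\asymp\psi_3(\log n)^{-(m+r-1)/d}$.

**The term $\psi_2$.** Let $r>2$. Now the prior will hide the frequency on each cube as well as its sign. A smooth encoder cannot have unrelated frequencies on neighbouring cubes, so we generate them one digit at a time along a tree.

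*Step 1: the prior.* Fix an even integer $q$, to be chosen in Step 4 in terms of $d,m,r$. For an integer $B$ put $M=\lfloor B^{r-1}/(2^{r+1}q)\rfloor$. Because $r>2$, we can fix $B$ so large that
$$3^q(B/M)^d\le\tfrac12,\qquad M\ge B^{(r-1)(1-1/q)}.\tag{4}$$

Build a tree of cubes whose root $Q_0$ has height $J$. Each cube of height $i+1$ is cut into $B^d$ equal cells. Shrinking each cell about its centre by the factor $1+2^{-i}$ gives the children, of height $i$ and side $\ell_i$. The leaves have side $\ell=\ell_0$, and $B^i\ell\le\ell_i\le5B^i\ell$. Their total volume is therefore at least $10^{-d}$. Take the least $J$ with $n\ell^{2mr+d}\le1$, so that $\ell\asymp n^{-1/(2mr+d)}$.

For a cube $R$ of height $i<J$ and centre $x_R$, let $\zeta_R$ be a smooth cutoff equal to $1$ on $R$ and supported in its cell, with $\|D^j\zeta_R\|_\infty\lesssim(2^{-i}\ell_i)^{-j}$. Draw independent uniform digits $\omega_R\in\{0,\dots,M-1\}^d$ and independent uniform signs on the leaves. With $F=qN+1$, put
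$$\Gamma(x)=x_1+\frac{2\pi Fh}\ell\sum_{i<J}(qM)^i\sum_{R\text{ of height }i}\zeta_R(x)\;\omega_R\cdot(x-x_R).$$
The terms of height $i$ together have $C^r$ norm
$$\lesssim\frac h\ell(qM)^i\,\ell_i\,(2^{-i}\ell_i)^{-r}\le h\ell^{-r}(2^rqMB^{1-r})^i\le h\ell^{-r}2^{-i}.$$
Thus $\|\Gamma-x_1\|_{C^r}\le c$ if $h\le c_1\ell^r$, for a small constant $c_1\le c$.

Since $(qM)^J=o(\ell^{1-r})$, we can choose $h\in[c_1\ell^r/2,\,c_1\ell^r]$ so that $N_*=\ell/(2\pi Fh(qM)^J)$ is a positive integer. Let $R_0=Q,R_1,\dots,R_{J-1}$ be the cubes on the path from a leaf $Q$ towards the root. On $Q$ the function $\Gamma$ is affine, and
$$\frac\ell{2\pi h}\nabla\Gamma=F\xi_Q,\qquad\xi_Q=N_*(qM)^Je_1+\sum_{i<J}(qM)^i\omega_{R_i}\neq0 .$$
The vector $\xi_Q$ is uniform on a set of $\Lambda=M^{dJ}$ points.

Finally take $\epsilon=1$ and $a=c_2h^m$, with $c_2\le c$ so small that $s^2:=na^2\ell^d$ satisfies $q2^qs^2\le\log2$. This defines a random configuration with $a\asymp\psi_2$.

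*Step 2: resonances are rare.* Take $q$ independent copies $\theta^1,\dots,\theta^q$. Call a nonempty set $S\subset\{1,\dots,q\}$ *resonant at $Q$* if $\sum_{\alpha\in S}\pm\xi_Q^\alpha=0$ for some choice of signs. Singletons are never resonant. The frequencies of $\chi^{|S|}$ lie in $(-F,F)^d$, so
$$y_{Q,S}:=a^{|S|}\int\prod_{\alpha\in S}v_Q^\alpha\qquad\text{satisfies}\qquad n|y_{Q,S}|\le s^2a^{|S|-2}\,\mathbf 1\{S\text{ resonant at }Q\}.\tag{5}$$

Call a non-root cube $R$ *open* if $\sum_\alpha\lambda_\alpha\omega_R^\alpha=0$ for some nonzero $\lambda\in\{0,\pm1\}^q$. These events are independent, and each has probability at most $3^qM^{-d}$. Let $Z$ count the leaves for which $R_0,\dots,R_{J-1}$ are all open.

Every leaf carrying a resonance is counted by $Z$. Indeed, each signed sum of digits has coordinates of absolute value less than $qM$. Reducing the resonance relation modulo successive powers of $qM$ forces every one of these sums to vanish.

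The variable $Z$ is generation $J$ of a branching process $(Z_i)$ with $Z_0=1$. Put $\varphi_i=\mathbb E2^{Z_i}-1$. Then $\varphi_0=1$, and by (4),
$$1+\varphi_{i+1}\le(1+3^qM^{-d}\varphi_i)^{B^d}\le e^{\varphi_i/2}.$$
By induction $\varphi_i\le1$, so
$$\mathbb E\,2^Z\le2 .\tag{6}$$

*Step 3: moments of the posterior mean.* Let $\mathbb E_0$ denote expectation for a sample from $p_0$. Put $L_\theta=\prod_{i\le n}(1+u_\theta(X_i))$ and $H(x)=\mathbb E_\theta[L_\theta T_\theta(x)]$, where $\mathbb E_\theta$ averages over the prior. By Bayes' formula,
$$\mathbb E\|\bar T\|_\infty=\mathbb E_0\|H\|_\infty .$$
We claim that, with $b=\max\{a,\Lambda^{-1/2}\}$,
$$\mathbb E_0H(x)^q\lesssim b^{q-1}\qquad\text{for every }x.\tag{7}$$

Outside the leaves $H$ vanishes, so let $x$ belong to a leaf $Q$. Write $\sigma_{Q'}^S=\prod_{\alpha\in S}\sigma_{Q'}^\alpha$. Independence of the observations gives
$$\mathbb E_0H(x)^q=\mathbb E\Big[\prod_{\alpha\le q}\sigma_Q^\alpha t_Q^\alpha(x)\ \Big(1+\sum_{Q',S}\sigma_{Q'}^S\,y_{Q',S}\Big)^n\Big].$$
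The quantities $t_Q^\alpha(x)$ and $y_{Q',S}$ depend only on the digits, and $|t_Q^\alpha|\le1$.

Expand the power. The monomial with exponents $(j_{Q',S})$ has absolute value at most $\prod(n|y_{Q',S}|)^{j_{Q',S}}/j_{Q',S}!$. It survives averaging over the signs only if the sets $S$ with $j_{Q,S}\ge1$ cover $\{1,\dots,q\}$. In that case these sets contain a cover $\mathcal C$ that is minimal under inclusion and has no singletons. Using $e^y-1\le ye^y$, (5) and $s\le1$, we obtain
$$\mathbb E_0H(x)^q\le\sum_{\mathcal C}\mathbb E\big[Y_{\mathcal C}\,e^{2^qs^2Z}\big],\qquad Y_{\mathcal C}=\prod_{S\in\mathcal C}a^{|S|-2}\,\mathbf 1\{S\text{ resonant at }Q\}.$$
The number of covers depends only on $q$.

By minimality, each $S\in\mathcal C$ has an index that lies in no other member of $\mathcal C$. Select one such index for each $S$, and condition on all unselected copies. For $S$ to be resonant, its selected frequency must take one of at most $2^q$ values. The selected frequencies are independent, so
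$$\mathbb EY_{\mathcal C}\lesssim\prod_{S\in\mathcal C}a^{|S|-2}\Lambda^{-1}\le b^{\sum_{S\in\mathcal C}|S|}\le b^q .$$
Since $0\le Y_{\mathcal C}\le1$, Hölder's inequality and (6) give
$$\mathbb E\big[Y_{\mathcal C}e^{2^qs^2Z}\big]\le(\mathbb EY_{\mathcal C})^{1-1/q}(\mathbb E2^Z)^{1/q}\lesssim b^{q-1}.$$
This proves (7).

*Step 4: conclusion.* Each $T_\theta$ is $(C/h)$-Lipschitz. Hence $H$ is Lipschitz with constant $(C/h)\,\mathbb E_\theta L_\theta$, and $\mathbb E_0\mathbb E_\theta L_\theta=1$. Applying (7) on a grid of mesh $ah$ gives
$$\mathbb E_0\|H\|_\infty\lesssim a+(ah)^{-d/q}\,b^{1-1/q}.$$
Put $b_*=\max\{\ell^{mr},\ell^{d(r-1)/2}\}$. By (4), $b\lesssim b_*^{1-1/q}$. Therefore $\mathbb E\|\bar T\|_\infty\lesssim b_*\,n^{C_1/q}$, where $C_1$ depends only on $d,m,r$.

From $\ell\asymp n^{-1/(2mr+d)}$ and $a\asymp\ell^{mr}$ we get
$$\frac{\eta_nb_*}a\lesssim n^{-\delta_0},\qquad\delta_0=\min\Big\{\frac m{2m+d},\ \frac d2\Big(\frac1{2m+d/r}-\frac1{2m+d}\Big)\Big\}>0 .$$
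Choose the even integer $q$ larger than $C_1/\delta_0$. Since $a\lesssim\eta_n$, we have $(C_0\eta_n+a)\,\mathbb E\|\bar T\|_\infty=o(a)$. Lemma A.3 now gives $\mathcal R_{\rm fix}\gtrsim a\asymp\psi_2$. ∎

### A.6. Proof of Corollary 4.3

We have $\psi_2\le\psi_1$ exactly when $r\ge d/k$, and $\psi_3\le\psi_1$ exactly when $r\ge1+m(d-k)/(2m+k)$. The larger of these two thresholds is $r^*$.

For $r\ge r^*$, the logarithm in $\bar\Psi_n$ matters only if $\psi_1=\psi_2=\psi_3$. This forces $r=r^*$ and $m(k-2)=k$. So (i) follows from Theorem 3.1.

For (ii), suppose first that $m(k-2)\ge k$. Then $r^*$ is the second threshold, so $\psi_3/\psi_1$ is a positive power of $n$ and Theorem 4.2 applies.

Otherwise $r^*=d/k>2$. Choose $r'$ with $\max\{r,2\}<r'<d/k$ and run the tree construction with smoothness $r'$. For small $c$ its encoders lie in $\mathcal G_r$. Hence $\mathcal R_{\rm fix}\gtrsim n^{-m/(2m+d/r')}$, which exceeds $\psi_1$ by a positive power of $n$. ∎

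## References

[1] E. Arias-Castro, E. J. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Ann. Statist.* 36 (2008). arXiv:math/0701668.

[2] P. J. Bickel, Y. Ritov. Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31 (2003), 1033–1053.

[3] E. J. Candès, P. R. Charlton, H. Helgason. Detecting highly oscillatory signals by chirplet path pursuit. arXiv:gr-qc/0604017.

[4] A. Chakrabarty, A. Basu, S. Das. Concurrent density estimation with Wasserstein autoencoders: some statistical insights. arXiv:2312.06591.

[5] A. Chakrabarty, S. Das. Statistical regeneration guarantees of the Wasserstein autoencoder with latent space consistency. *NeurIPS* (2021). arXiv:2110.03995.

[6] E. Giné, R. Nickl. *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press, 2016. (General reference for kernel approximation and maximal inequalities.)

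[7] Yu. I. Ingster, I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[8] A. B. Juditsky, O. V. Lepski, A. B. Tsybakov. Nonparametric estimation of composite functions. *Ann. Statist.* 37 (2009), 1360–1404.

[9] W. Lee, W. Luo. Wasserstein bounds for ambient and latent smoothing on data manifolds. arXiv:2609.33629.

[10] J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli* 28 (2022).

[11] J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48 (2020), 1875–1897.

[12] S. Singh, A. Uppal, B. Li, C.-L. Li, M. Zaheer, B. Póczos. Nonparametric density estimation under adversarial losses. arXiv:1805.08836.

[13] I. Tolstikhin, O. Bousquet, S. Gelly, B. Schölkopf. Wasserstein auto-encoders. *ICLR* (2018).

[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

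[15] A. Uppal, S. Singh, B. Póczos. Nonparametric density estimation and convergence of GANs under Besov IPM losses. arXiv:1902.03511.

[16] A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[17] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13 (1985), 768–774.
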